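\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\stit}{\mathsf{STIT}}
\newcommand{\ldm}{\mathsf{Ldm}_{n}^{m}}
\newcommand{\calc}{\mathsf{Ldm}_{n}^{m}\mathsf{L}}
\newcommand{\gcalc}{\mathsf{G3Ldm}_{n}^{m}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Lab}{\mathit{Lab}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\id}{(\mathsf{id})}
\newcommand{\ioa}{(\mathsf{IOA})}
\newcommand{\apc}{(\mathsf{APC}^{i}_{n})}
\newcommand{\pr}{(\mathsf{Pr}_{i})}
\newcommand{\refl}{(\mathsf{refl}_{i})}
\newcommand{\eucl}{(\mathsf{eucl}_{i})}
\newcommand{\Search}{\mathtt{Search}}
\newcommand{\Prove}{\mathtt{Prove}_{n}}

\begin{document}

\title{Bounded Saturation for STIT Logics: A Short Proof of Cut-Free Completeness and Syntactic Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded Saturation for STIT Logics}
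\institute{}
\maketitle

\begin{abstract}
Lyon and van Berkel proved that their labelled calculi for the atemporal $\stit$ logics $\ldm$, with $m$ agents and limited or unlimited choice, are cut-free complete. For one agent they also proved that proof-search terminates with a derivation or a finite counter-model. We obtain both results from one short argument, which gives terminating proof-search for every $m\geq 1$. For one agent, our procedure has their algorithm as a special case and uses quadratically many labels. For several agents, the search is cut off at a depth fixed in advance, and the pigeonhole principle turns any open leaf into a finite counter-model. The proof needs no cut elimination, rule permutations, Hilbert-style completeness theorem or loop-checking. We make no claim of efficiency for the multi-agent search.
\end{abstract}

\section{Introduction}\label{sec:intro}

The logics of `seeing to it that' ($\stit$) describe what agents bring about by their choices~\cite{BPX01}. In the basic systems $\ldm$, each of $m$ agents partitions the possible outcomes of a moment into at most $n$ choices, where $n=0$ means that there is no bound. Choices of different agents are always compatible. Xu~\cite{Xu94} axiomatized these logics and proved them decidable by model-theoretic means, and Balbiani, Herzig and Troquard~\cite{BHT08} determined their complexity for $n=0$. Wansing~\cite{Wan06} gave complete tableaux, without a guarantee of termination.

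Lyon and van Berkel~\cite{LvB19} introduced the \emph{labelled sequent calculi} $\gcalc$ and $\calc$ for these logics. Their main results are the following.
\begin{itemize}
\item[(A)] For all $n$ and $m$, both calculi are sound and cut-free complete~\cite[Thms.~2(6), 3 and~4]{LvB19}.
\item[(B)] For $m=1$ and all $n$, their algorithm $\Prove$ terminates, and yields either a derivation made of forestlike sequents or a finite counter-model. Hence $\mathsf{Ldm}^1_n$ is decidable and has the finite model property~\cite[Thms.~5 and~6, Cors.~1 and~2]{LvB19}.
\end{itemize}
The two results have separate proofs. For (A), they establish substitution, invertibility, weakening, contraction and cut in the manner of~\cite{Neg05}, derive Xu's axioms, and invoke his completeness theorem. They then permute two structural rules out of derivations, using the propagation automata of~\cite{TIG12}. For (B), they use a saturation argument on forests. Multi-agent proof-search was left open. The same authors later supplied it, with deontic operators included, by means of a loop-checking mechanism~\cite{LvB24}. Related calculi are studied in~\cite{Lyo21,NP21}.

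Our observation is that one additional lemma lets the saturation argument do all of this work. With several agents, saturation may create labels forever. We stop creating labels at depth $2^s$, where $s$ is the number of subformulae, and we compare labels only \emph{after} the search has ended. A label then has one of $2^s$ types, so some level contributes no new type. The labels below that level form a counter-model (Lem.~\ref{lem:fold}).

This shortens the existing proofs in three ways. First, (A) becomes a corollary of proof-search, so the admissibility proofs, the rule permutations and Xu's theorem all drop out. Second, multi-agent search needs no loop-check, and its termination follows from a one-line recurrence. Third, correctness and termination in (B) are proved for every order of rule applications, without automata or forests. This last part is a streamlined form of the argument in~\cite{LvB19}, and it corrects the count of labels given there (Rem.~\ref{rem:count}).

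Most ingredients are familiar. Reading a model off a saturated set is Hintikka's method (see~\cite{Fit83}), and our saturation conditions are adapted from~\cite{LvB19}. For paths in place of automata, cf.~\cite{Lyo21,LvB24}. The relations in Lem.~\ref{lem:fold} are those of the usual $\mathsf{S5}$ filtration, which is applied to $\stit$ models in~\cite{BHT08}. Schmidt and Tishkovsky~\cite{ST08} derive termination of tableaux from filtration, with the help of an extra blocking rule. Bounding a Herbrand expansion in advance is a classical route to decidability~\cite{DG79}. What we add is the pigeonhole step that lets one filtrate an unfinished, cut-free $\stit$ branch directly.

Sec.~\ref{sec:prelim} recalls the logics and Sec.~\ref{sec:calculi} the calculi. Sec.~\ref{sec:search} presents the search procedure, proves it correct and terminating, and deduces (A) and (B).

\section{Logical Preliminaries}\label{sec:prelim}

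Fix $m\geq 1$ and $n\geq 0$, and let $Ag=\{1,\dots,m\}$. We write the settledness operator $\Box$ as $[0]$ and its dual $\Diamond$ as $\dia{0}$, so that all modalities can be treated together.

\begin{definition}[Language]
Formulae are given by
\[
\phi ::= p \mid \overline{p} \mid \phi\wedge\phi \mid \phi\vee\phi \mid [i]\phi \mid \dia{i}\phi ,
\]
where $p$ is a propositional variable and $0\leq i\leq m$. The negation $\overline{\phi}$ results from dualizing every literal and operator in $\phi$.
\end{definition}

\begin{definition}[Models and Validity]
A \emph{model} $M=(W,(\R_i)_{i\in Ag},V)$ consists of a non-empty set $W$, a set $V(p)\subseteq W$ for each variable $p$, and relations such that:
\begin{description}
\item[(C1)] each $\R_i$ is an equivalence relation on $W$;
\item[(C2)] for all $u_1,\dots,u_m\in W$ there is $v\in W$ with $\R_iu_iv$ for all $i\in Ag$;
\item[(C3)] if $n>0$, each $\R_i$ has at most $n$ classes.
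\end{description}
Put $\R_0=W\times W$. The literal $p$ is true at $w$ iff $w\in V(p)$, and $\overline p$ is true at $w$ iff $w\notin V(p)$. The connectives $\wedge,\vee$ are classical. The formula $[i]\phi$ (resp.\ $\dia{i}\phi$) is true at $w$ iff $\phi$ is true at every (resp.\ some) $u$ with $\R_iwu$. The logic $\ldm$ is the set of \emph{valid} formulae, i.e.\ those true at all worlds of all models.
\end{definition}

The valid formulae are exactly the theorems of Xu's Hilbert calculus~\cite{HS08,Xu94}. None of our proofs uses this fact.

\section{The Calculi $\calc$ and $\gcalc$}\label{sec:calculi}

\begin{definition}[Sequents]
A \emph{sequent} $\Lambda$ is a non-empty finite set of labelled formulae $w:\phi$ and relational atoms $\R_iwu$ with $i\in Ag$. Its set of labels is $\Lab(\Lambda)$. For $i\in Ag$, let $\sim_i$ be the least equivalence relation on $\Lab(\Lambda)$ with $w\sim_i u$ whenever $\R_iwu\in\Lambda$. Let $\sim_0$ be the universal relation on $\Lab(\Lambda)$.

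A model $M$ and a map $I$ from labels to worlds \emph{falsify} $\Lambda$ if $\R_iI(w)I(u)$ holds for each $\R_iwu\in\Lambda$, and $\phi$ is false at $I(w)$ for each $w:\phi\in\Lambda$. We then call $M$ a \emph{counter-model} of $\Lambda$. A sequent is \emph{valid} if it has no counter-model.
\end{definition}

\begin{figure}[t]
\hrule\medskip
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Rule & Condition on the conclusion $\Lambda$ & Premises\\ \hline
$\id$ & $w:p,\ w:\overline p\in\Lambda$ & none\\
$(\vee)$ & $w:\phi\vee\psi\in\Lambda$ & $\Lambda,\,w:\phi,\,w:\psi$\\
$(\wedge)$ & $w:\phi\wedge\psi\in\Lambda$ & $\Lambda,\,w:\phi$ \ and \ $\Lambda,\,w:\psi$\\
$\pr$ & $w:\dia{i}\phi\in\Lambda$, and $w\sim_i u$ if $i\neq0$ & $\Lambda,\,u:\phi$\\
$([i])$ & $w:[i]\phi\in\Lambda$, $v$ fresh & $\Lambda,\,\R_iwv,\,v:\phi$\\
$\ioa$ & $v$ fresh & $\Lambda,\,\R_1u_1v,\dots,\R_mu_mv$\\
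$\apc$ & none & $\Lambda,\,\R_iw_hw_j$ \ $(0\leq h<j\leq n)$
\end{tabular}
\medskip\hrule
\caption{The calculus $\calc$. In $\pr$ and $([i])$ we have $0\leq i\leq m$, and the atom $\R_0wv$ is omitted. The rule $\apc$ is present for $i\in Ag$ when $n>0$.}
\label{fig:calculus}
\end{figure}

Fig.~\ref{fig:calculus} shows the calculus $\calc$ of~\cite{LvB19}, where $(\mathsf{Pr}_0)$ and $([0])$ are called $(\Diamond)$ and $(\Box)$. The side condition of $\pr$ is expressed there by an automaton. It says that a possibly empty path of $\R_i$-atoms, each taken in either direction, joins $w$ to $u$. This is just $w\sim_iu$. Every premise contains its conclusion, so it makes no difference whether sequents are sets or multisets.

The calculus $\gcalc$ differs in two respects, for each $i\in Ag$. Its rule $([i])$ drops $w:[i]\phi$ from the premise. In place of $\pr$ it has three rules, read bottom-up: $(\dia{i})$ is $\pr$ restricted to the case $\R_iwu\in\Lambda$; $\refl$ adds an atom $\R_iww$; and $\eucl$ adds $\R_iuv$ when $\R_iwu,\R_iwv\in\Lambda$. Neither calculus has a cut rule.

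\begin{lemma}[Soundness]\label{lem:sound}
A sequent with a derivation in $\calc$ or $\gcalc$ is valid.
\end{lemma}

\begin{proof}
A conclusion of $\id$ has no counter-model. Let $M,I$ falsify the conclusion of another rule. We check that $M$ is a counter-model of some premise. For $(\vee)$ and $(\wedge)$ this is immediate. For $\pr$, $(\dia{i})$, $\refl$ and $\eucl$ use (C1), by which $w\sim_iu$ implies $\R_iI(w)I(u)$. For $([i])$, redefine $I(v)$ as an $\R_i$-successor of $I(w)$ at which $\phi$ is false. For $\ioa$, redefine $I(v)$ as the world given by (C2). For $\apc$, two of $I(w_0),\dots,I(w_n)$ are $\R_i$-related by (C3).
\qed
\end{proof}

\section{Proof-Search and Decidability}\label{sec:search}

We first describe the sequents from which a counter-model can be read off.

\begin{definition}[Saturation, Realization, Stability]\label{def:stable}
A sequent $\Lambda$ is \emph{saturated} if, for all $w,u\in\Lab(\Lambda)$ and $0\leq i\leq m$:
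\begin{description}
\item[(S1)] $w:p$ and $w:\overline p$ are never both in $\Lambda$;
\item[(S2)] if $w:\phi\vee\psi\in\Lambda$, then both $w:\phi$ and $w:\psi$ are in $\Lambda$, and if $w:\phi\wedge\psi\in\Lambda$, then at least one of them is;
\item[(S3)] if $w:\dia{i}\phi\in\Lambda$ and $w\sim_iu$, then $u:\phi\in\Lambda$;
\item[(S4)] if $n>0$, then $\sim_i$ has at most $n$ classes.
\end{description}
For $X,Y\subseteq\Lab(\Lambda)$, we say that $Y$ \emph{realizes} $X$ if:
\begin{description}
\item[(R1)] for each $w:[i]\phi\in\Lambda$ with $w\in X$ there is $v\in Y$ with $w\sim_iv$ and $v:\phi\in\Lambda$;
\item[(R2)] for all $u_1,\dots,u_m\in X$ there is $v\in Y$ with $u_i\sim_iv$ for all $i\in Ag$.
\end{description}
In both cases $v$ is called a \emph{witness}. A saturated sequent is \emph{stable} if $\Lab(\Lambda)$ realizes itself.
\end{definition}

\begin{lemma}[Counter-Model]\label{lem:model}
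A stable sequent $\Lambda$ has a counter-model with domain $\Lab(\Lambda)$.
\end{lemma}

\begin{proof}
Take $\sim_i$ for $\R_i$, put $V(p)=\{w\mid w:\overline p\in\Lambda\}$, and interpret each label of $\Lambda$ by itself. Then (C1) and the atoms of $\Lambda$ hold by definition, (C2) is (R2), and (C3) is (S4). By induction on $\phi$, if $w:\phi\in\Lambda$ then $\phi$ is false at $w$. For literals use (S1) and the definition of $V$, and for $\vee,\wedge$ use (S2). If $\phi=\dia{i}\psi$, then $\psi$ is false at every $u\sim_iw$ by (S3) and the induction hypothesis. If $\phi=[i]\psi$, then $\psi$ is false at some $v\sim_iw$ by (R1) and the induction hypothesis.
\qed
\end{proof}

With several agents, adding witnesses need not lead to a stable sequent (cf.~\cite{LvB24}). Consider $w:\Diamond[1]p\vee\Diamond[2]q$ with $n=0$. A fresh witness for $[1]p$ opens a new $\sim_2$-class, which needs a witness for $[2]q$. That witness opens a new $\sim_1$-class, and so on. The next lemma shows that a fixed number of rounds is enough.

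\begin{lemma}[Folding]\label{lem:fold}
Let $\Lambda$ be a saturated sequent whose formulae lie in a finite set $\Phi$, and let $N=2^{|\Phi|}$. Suppose that
$\emptyset\neq W_0\subseteq\dots\subseteq W_N\subseteq\Lab(\Lambda)$,
and that $W_{k+1}$ realizes $W_k$ for all $k<N$. Then one can compute a stable sequent $\Lambda^*$, with fewer than $|W_0|+N$ labels, that contains every member of $\Lambda$ whose labels lie in $W_0$.
\end{lemma}

\begin{proof}
Throughout, $\sim_i$ refers to $\Lambda$. Define the \emph{type} of $w\in\Lab(\Lambda)$ as
\[
t(w)=\{\phi\mid w:\phi\in\Lambda\}\ \cup\ \bigcup_{i=0}^{m}\{\dia{i}\phi\mid x:\dia{i}\phi\in\Lambda\text{ for some }x\sim_iw\}\ \subseteq\ \Phi .
\]
Write $w\approx_iu$ if $t(w)$ and $t(u)$ contain the same formulae of the form $\dia{i}\phi$. Which of these formulae lie in $t(w)$ depends only on the $\sim_i$-class of $w$, so
\begin{equation}\label{eq:coarser}
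w\sim_iu\quad\text{implies}\quad w\approx_iu .
\end{equation}

There are at most $N$ types, so the chain $\emptyset\neq t[W_0]\subseteq\dots\subseteq t[W_N]$ cannot increase strictly at all $N$ steps. Fix $k<N$ with $t[W_k]=t[W_{k+1}]$. Extend $W_0$ to a set $W\subseteq W_k$ by adding one label for each type in $t[W_k]\setminus t[W_0]$. Then $|W|<|W_0|+N$ and $t[W]=t[W_{k+1}]$. Put
\[
\Lambda^*=\{w:\phi\mid w\in W,\ \phi\in t(w)\}\ \cup\ \{\R_iwu\mid i\in Ag,\ w,u\in W,\ w\approx_iu\}.
\]
By~\eqref{eq:coarser}, $\Lambda^*$ contains the required members of $\Lambda$. Its set of labels is $W$, and its equivalence relations are the $\approx_i$ restricted to $W$. This includes $i=0$, since $\approx_0$ is universal by~\eqref{eq:coarser}. We check that $\Lambda^*$ is stable.

(S1) and (S2) are inherited, because the labels in $W$ keep their formulae and gain only formulae of the form $\dia{i}\phi$. (S4) follows from~\eqref{eq:coarser}. For (S3), let $\dia{i}\phi\in t(w)$ and $w\approx_iu$. Then $\dia{i}\phi\in t(u)$, so $x:\dia{i}\phi\in\Lambda$ for some $x\sim_iu$. By (S3) for $\Lambda$ we get $\phi\in t(u)$.

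Finally, take a formula $w:[i]\phi\in\Lambda^*$, which is necessarily in $\Lambda$, or a tuple $u_1,\dots,u_m\in W$. As $W\subseteq W_k$, it has a witness $v\in W_{k+1}$ in $\Lambda$. Choose $v'\in W$ with $t(v')=t(v)$. In the first case $\phi\in t(v')$, and $w\approx_iv\approx_iv'$ by~\eqref{eq:coarser}. In the second case $u_i\approx_iv\approx_iv'$ for all $i\in Ag$. So $v'$ is a witness in $\Lambda^*$, which proves (R1) and (R2).
\qed
\end{proof}

The procedure in Fig.~\ref{fig:search} works towards the hypotheses of these lemmas. Fix an input sequent $\Lambda_0$ with $\ell$ labels. Let $\Phi$ be the set of subformulae of its formulae, and put $s=|\Phi|$ and $N=2^s$. Each label $w$ receives a \emph{rank} $\rk(w)$ when it is introduced, and the input labels have rank $0$. We write $W_k$ for the set of labels of rank at most $k$ in the current sequent.

For $m=1$ we keep all ranks at $0$, so that instruction~2 simply tests stability. This convention serves only to recover $\Prove$ and a quadratic bound. The treatment of $m\geq2$ would also decide the single-agent logics.

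\begin{figure}[t]
\hrule\medskip
\noindent\textbf{Function} $\Search(\Lambda)$
\begin{enumerate}
\item If (S1) fails, return \texttt{true}.
\item If $\Lambda$ is saturated and $W_{k+1}$ realizes $W_k$ for all $k<N$, return \texttt{false}.
\item Otherwise choose any violation of the conditions in 2, and apply the matching rule bottom-up:
\begin{itemize}
\item for (S2) or (S3), apply $(\vee)$, $(\wedge)$ or $\pr$ to the offending formula and labels;
\item for (S4), apply $\apc$ to labels from $n+1$ distinct $\sim_i$-classes;
\item for (R1), apply $([i])$ to the offending $w:[i]\phi$, and set $\rk(v)=1+\rk(w)$;
\item for (R2), apply $\ioa$ to the offending tuple, and set $\rk(v)=1+\max_i\rk(u_i)$.
\end{itemize}
Return \texttt{true} if $\Search$ returns \texttt{true} on every premise, and \texttt{false} otherwise.
\end{enumerate}
\hrule
\caption{Proof-search in $\calc$. When $m=1$, the fresh label $v$ gets rank $0$ instead.}
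\label{fig:search}
\end{figure}

The next two theorems hold for all $m\geq 1$ and $n\geq 0$, whatever choices are made in instruction~3.

\begin{theorem}[Correctness]\label{thm:correct}
If $\Search(\Lambda_0)$ returns \texttt{true}, it yields a derivation of $\Lambda_0$ in $\calc$. If it returns \texttt{false}, it yields a finite counter-model of $\Lambda_0$, and $\Lambda_0$ is not derivable.
\end{theorem}

\begin{proof}
In the first case the tree of recursive calls is a derivation. In the second case some $\Lambda\supseteq\Lambda_0$ passes the test in instruction~2. If $m=1$, then $\Lambda$ is stable. If $m\geq2$, then Lem.~\ref{lem:fold} gives a stable $\Lambda^*\supseteq\Lambda_0$. Now apply Lem.~\ref{lem:model} and Lem.~\ref{lem:sound}.
\qed
\end{proof}

\begin{theorem}[Termination]\label{thm:terminate}
$\Search(\Lambda_0)$ terminates. If $m=1$, every sequent it generates has at most $(\ell+b)(1+c)$ labels, where $b$ and $c$ are the numbers of formulae of the forms $[0]\phi$ and $[1]\phi$ in $\Phi$.
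\end{theorem}

\begin{proof}
Each step has finitely many premises. Each premise properly extends the conclusion and contains only formulae from $\Phi$. Such a sequent with $L$ labels has at most $sL+mL^2$ members, so it suffices to bound the number of labels. Along a branch, sequents grow and ranks do not change, so a witness remains a witness. In particular:
\begin{quote}
$(*)$ On a branch, $([i])$ is applied at most once to each $w:[i]\phi$, and $\ioa$ at most once to each tuple.
\end{quote}

Let $m\geq2$. Then $|W_0|=\ell$, all labels lie in $W_N$, and $(*)$ gives
\[
|W_{k+1}|\leq|W_k|+s|W_k|+|W_k|^m .
\]

Let $m=1$. Then $\ioa$ is never applied, since $u_1$ is its own witness. Call a label a \emph{seed} if it belongs to the input or was introduced by $([0])$. One witness for $[0]\phi$ serves all labels, so there are at most $\ell+b$ seeds. The remaining labels come from $([1])$, so every label is $\sim_1$-related to a seed. Charge an application of $([1])$ to $w:[1]\phi$ to a pair $(x,[1]\phi)$, where $x\sim_1w$ is a seed. The new witness serves the whole class of $x$ from then on, so no pair is charged twice. Hence at most $(\ell+b)c$ labels are not seeds.
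\qed
\end{proof}

\begin{corollary}[Decidability and FMP]\label{cor:fmp}
For all $m\geq1$ and $n\geq0$, proof-search in $\calc$ decides $\ldm$. An invalid formula has a counter-model with at most $(1+b)(1+c)$ worlds if $m=1$, and with at most $2^s$ worlds if $m\geq2$.
\end{corollary}

\begin{proof}
Apply Thms.~\ref{thm:correct} and~\ref{thm:terminate} and Lem.~\ref{lem:sound} to the input $w:\phi$, for which $\ell=1$. The bounds come from Thm.~\ref{thm:terminate} and Lem.~\ref{lem:fold}.
\qed
\end{proof}

We can now read off results (A) and (B) of the introduction.

\begin{corollary}[Cut-Free Completeness]\label{cor:complete}
For all $m\geq1$ and $n\geq0$, a sequent is valid iff it is derivable in $\calc$ iff it is derivable in $\gcalc$.
\end{corollary}

\begin{proof}
Soundness is Lem.~\ref{lem:sound}. By Thms.~\ref{thm:correct} and~\ref{thm:terminate}, $\Search$ finds a derivation in $\calc$ of any valid sequent. Replay it bottom-up in $\gcalc$. A reflexive Euclidean relation is an equivalence relation. So if $w\sim_iu$ with $i\in Ag$, then finitely many uses of $\refl$ and $\eucl$ on existing labels add $\R_iwu$, after which $(\dia{i})$ does the work of $\pr$. All other steps are copied. Each replayed sequent has the same labels as the original one. It also has all of its members, except possibly formulae $w:[i]\phi$ to which $([i])$ has already been applied. By $(*)$, these are not needed again.
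\qed
\end{proof}

Thus every rule that preserves validity is admissible in both calculi. This covers cut, weakening, contraction, substitution of labels, $\refl$ and $\eucl$. We neither need nor reprove the auxiliary statements of~\cite{LvB19} about preservation of height.

For $m=1$, a sequent is \emph{forestlike} if its labels, with an edge from $w$ to $u$ for each atom $\R_1wu$, form a disjoint union of rooted trees. The algorithm $\Prove$ of~\cite[Fig.~4]{LvB19} is Fig.~\ref{fig:search} with three modifications:
\begin{enumerate}
\item[(i)] its conditions speak of trees instead of $\sim_1$-classes;
\item[(ii)] it repairs violations in the order $(\vee)$ and $(\wedge)$, $(\mathsf{Pr}_1)$, $(\mathsf{Pr}_0)$, $([1])$, $([0])$, $(\mathsf{APC}^1_n)$, and it applies the last rule to roots;
\item[(iii)] its stability test also excludes pairs $w:\psi$, $w:\overline\psi$ with $\psi$ compound.
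\end{enumerate}

\begin{corollary}[$\Prove$ and Forestlike Derivations]\label{cor:prove}
Let $m=1$ and $n\geq0$. Then $\Prove(w:\phi)$ terminates. If $\phi$ is valid, it returns \texttt{true} and yields a derivation of $w:\phi$ in $\mathsf{Ldm}^1_n\mathsf{L}$ made of forestlike sequents. Otherwise it returns \texttt{false} and yields a finite counter-model, and $w:\phi$ is not derivable.
\end{corollary}

\begin{proof}
The only steps that change the graph add an isolated vertex, add a leaf, or place one root below another. So all sequents are forestlike, and their trees are their $\sim_1$-classes. Modification (iii) has no effect: by Lem.~\ref{lem:model}, a stable sequent cannot contain both $w:\psi$ and $w:\overline\psi$. Hence a run of $\Prove$ is a run of $\Search$, and Thms.~\ref{thm:correct} and~\ref{thm:terminate} apply.
\qed
\end{proof}

\begin{remark}\label{rem:count}
The termination proof in the appendix of the preprint of~\cite{LvB19} bounds the number of labels by one plus the number of occurrences of $\Box$ and $[1]$. This bound is too small. On
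\[
\Diamond([1]p_1\vee\dots\vee[1]p_c)\vee\Box q_1\vee\dots\vee\Box q_b ,
\]
with $b,c\geq 1$ and distinct variables, $\Prove$ builds $1+b$ trees before it can apply $(\mathsf{APC}^1_n)$, and each tree needs its own $c$ witnesses. It therefore generates $(1+b)(1+c)$ labels, and the bound of Thm.~\ref{thm:terminate} is attained.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

One saturation procedure gives cut-free completeness, decidability and the finite model property for all the logics $\ldm$. Beyond the standard counter-model construction, it needs only a count of labels and, for several agents, the pigeonhole argument of Lem.~\ref{lem:fold}.

The fixed depth has a computational cost. For fixed $m\geq2$, the recurrence in Thm.~\ref{thm:terminate} gives only a triply exponential bound in $s$ on the number of labels, although the counter-model extracted for a formula has at most $2^s$ worlds. A loop-check as in~\cite{LvB24} may therefore be preferable in an implementation. We have also not treated the deontic operators covered there, and extending Lem.~\ref{lem:fold} to them is a natural next step.

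\end{document}
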